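# Seasonal calendars and sustainable cooperation in the hybrid pollution-control game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the alternation of seasons can by itself support cooperation in the hybrid pollution-control game of Wu, Tur and Ye. Two self-purification rates $\delta_1<\delta_2$ and the share $\tau$ of time spent at $\delta_1$ are fixed. All periodic arrangements of the two regimes, called calendars, are compared by the surplus of the grand coalition over the free-riding payoffs at the worst date. When the instantaneous surplus is convex and strictly decreasing in the effective decay rate, calendars with two seasons per period are shown to suffice. In the three-player game without shutdowns, some calendar does better than the averaged constant environment if and only if the discount rate satisfies $\rho<3\tau(1-\tau)(\delta_2-\delta_1)/(2-\tau)$. The same threshold holds when only the myopic player shuts down and does so with any farsighted partner. For any number of players, with shutdowns allowed, the best worst-date surplus is found as $\rho\to0$, up to an error $o(\sqrt\rho)$.

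**Keywords:** hybrid differential games, coalition stability, periodic control, time-consistency

## 1. Introduction

The ability of an ecosystem to absorb pollution changes over the year. Pollution control with a periodically switching self-purification rate was studied in (Gromov et al., 2022) and (Wu et al., 2023). Agreements between vulnerable and non-vulnerable countries were examined, without seasons, in (Su and Parilina, 2023) and (Grabisch et al., 2026). In (Wu et al., 2025), the two lines are joined in a game with two farsighted players and one myopic player. Its sustainably-cooperative optimality principle consists of the allocations under which nobody gains by leaving the grand coalition. There the calendar is fixed and nobody halts production. The effect of the seasons themselves is not isolated.

Related comparisons exist in two other fields. In repeated oligopoly, demand cycles and fluctuating discount factors affect collusion (Haltiwanger and Harrington, 1991; Dal Bó, 2007). In periodic control, a scalar system with a prescribed mean input can outperform its steady state. Optimal inputs are bang-bang under convexity (Bayen et al., 2020) and bang-singular-bang without it (Guilmeau and Rapaport, 2022). These control results are the closest to ours, but they concern a time average. An agreement has to survive at every date, so our criterion is the minimum over time of a discounted continuation value. This adds a second state variable and a state constraint, and it penalizes long periods.

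We address the following questions:

1. Which arrangement of given regimes is most favourable to cooperation?
2. When is it better than a constant environment with the same mean, and by how much?
3. Is an agreement that owes its existence to the seasons time-consistent?

The main contributions are as follows:

1. For a convex, strictly decreasing instantaneous surplus and any discount rate, two-season calendars achieve the supremum over all calendars (Theorem 1).
2. For an inverse-square surplus, which covers the setting of (Wu et al., 2025) and a regime with shutdowns, we find the exact discount rate below which seasons can help (Theorem 2).
3. For every game in the model, the best margin as $\rho\to0$ is a concave envelope minus $\sqrt{2AB\rho}$, up to $o(\sqrt\rho)$, with explicit $A$ and $B$ (Theorem 3).
4. An agreement created by seasons is time-consistent. It is strongly time-consistent from some signing dates, but never from all (Proposition 1).

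Section 2 states the model, and Section 3 derives the strategies and the surplus. Section 4 compares calendars. Section 5 proves the stability results, Section 6 gives examples, and Section 7 concludes.

## 2. The model

There are $n\ge2$ players. Player $i$ chooses an emission rate $v_i(t)\in[0,b_i]$, and the pollution stock obeys

$$\dot z=\sum_{i=1}^n\xi_iv_i-\delta(t)z .$$

In the subgame starting at time $t$, the payoff of player $i$ is

$$K_i=\int_t^\infty e^{-\rho(u-t)}\big[R_i(v_i)-q_iz\big]du,\qquad R_i(v)=a_iv(b_i-v/2).$$

Here $\rho,a_i,b_i,\xi_i>0$ and $q_i\ge0$. We put $q=\sum_iq_i$. The *three-player game* of (Wu et al., 2025) has farsighted players 1 and 2 ($q_1,q_2>0$) and a myopic player 3 ($q_3=0$).

Fix $0<\delta_1<\delta_2$ and $\tau\in(0,1)$. We call $\delta_1$ the slow regime and $\delta_2$ the fast regime.

**Definition 1.** A *calendar* is a periodic function $\delta:\mathbb R\to\{\delta_1,\delta_2\}$ that has finitely many switches per period and equals $\delta_1$ for a share $\tau$ of the time. The period is arbitrary. The *two-season calendar* $\delta^T$ has period $T$ and equals $\delta_1$ on $[0,\tau T)$ and $\delta_2$ on $[\tau T,T)$.

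The *averaged environment* has the constant rate $\bar\delta=\tau\delta_1+(1-\tau)\delta_2$. We write $s=\rho+\delta$, $s_k=\rho+\delta_k$ and $\bar s=\rho+\bar\delta$. The mean of a periodic function is denoted by $\langle\cdot\rangle$.

Consider the subgame starting at time $t$ on the cooperative trajectory. Let $J(t)$ be the maximal joint payoff. Let $d_i(t)$ be the open-loop equilibrium payoff of player $i$ when $i$ acts alone and all others stay together. Following (Wu et al., 2025), the sustainably-cooperative optimality principle is

$$Z(t)=\Big\{\zeta\in\mathbb R^n:\ \sum_i\zeta_i=J(t),\ \ \zeta_i\ge d_i(t)\text{ for all }i\Big\}.$$

It is non-empty exactly when the surplus of cooperation $SC(t)=J(t)-\sum_id_i(t)$ is non-negative.

**Definition 2.** Put $U=\rho\,SC$. The *margin* of a calendar is $M(\delta)=\inf_tU(t)$. The calendar *sustains cooperation* if $M(\delta)\ge0$. The supremum of the margins of all calendars is $V(\rho)$.

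A positive margin is the largest constant running cost that the agreement could bear. A negative margin measures the constant subsidy that it needs.

## 3. Strategies and the surplus of cooperation

Define the shadow cost $h$ and the *effective decay rate* $y$ by

$$h(t)=\int_t^\infty e^{-\int_t^us(u')du'}du,\qquad y(t)=1/h(t).\tag{1}$$

For a calendar, $y$ is periodic and $s_1<y<s_2$. For $p\ge0$ put

$$\varphi_j(p)=\max_{0\le v\le b_j}\big[R_j(v)-p\xi_jv\big].$$

The maximizer is $v_j^*(p)=\max\{0,\,b_j-\xi_jp/a_j\}$. It vanishes from the shutdown price $p_j=a_jb_j/\xi_j$ on. The next lemma is the usual reduction for linear-state games.

**Lemma 1.** *Under any coalition structure, a member $j$ of a coalition $S$ plays $v_j^*\big(h(t)\sum_{i\in S}q_i\big)$. Moreover,*

$$U(t)=\rho\int_t^\infty e^{-\rho(u-t)}g(y(u))\,du,\tag{2}$$

*where the instantaneous surplus $g=\sum_jg_j$ is given by*

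$$g_j(y)=\varphi_j\Big(\frac qy\Big)-\varphi_j\Big(\frac{q_j}y\Big)+\sum_{i\ne j}\frac{q_i}{y}\,\xi_jv_j^*\Big(\frac{q-q_i}{y}\Big).\tag{3}$$

*Proof.* Solving the state equation and exchanging the order of integration gives

$$K_i=-q_ih(t)z(t)+\int_t^\infty e^{-\rho(u-t)}\Big[R_i(v_i)-q_ih(u)\sum_j\xi_jv_j\Big]du .$$

Each coalition maximizes the sum of its members' integrands pointwise, whatever the others do. This gives the strategies. In $J-\sum_id_i$ the terms with $z(t)$ cancel. Collecting the terms that contain the emissions of player $j$ gives (3). ∎

The function $g$ is locally Lipschitz and depends on neither $\rho$ nor the calendar. The averaged environment has $y\equiv\bar s$, so its margin is $g(\bar s)$.

Let $k_j=\xi_j^2/(2a_j)$. For $p\le p_j$ we have $\varphi_j(p)=a_jb_j^2/2-p\xi_jb_j+k_jp^2$. Hence, if $q/y\le p_j$,

$$g_j(y)=k_j\Big[q^2-q_j^2-2\sum_{i\ne j}q_i(q-q_i)\Big]y^{-2}.$$

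Such expressions are familiar from static games with transfers (Finus and McGinty, 2019). We call the surplus *inverse-square* if

$$g(y)=\kappa_1y^{-2}-\kappa_0\quad\text{on }[s_1,s_2],\qquad\kappa_1>0.\tag{4}$$

By (3), this holds in two regimes of the three-player game.

**Type I.** Nobody shuts down: $q/s_1\le\min_jp_j$. This is the setting of (Wu et al., 2025). Here

$$\kappa_1=k_1q_2^2+k_2q_1^2+k_3(q_1-q_2)^2,\qquad\kappa_0=0.$$

**Type II.** The farsighted players never shut down, and the myopic player does so with any farsighted partner: $q/s_1\le\min(p_1,p_2)$ and $\min(q_1,q_2)/s_2\ge p_3$. Here

$$\kappa_1=k_1q_2^2+k_2q_1^2,\qquad\kappa_0=a_3b_3^2/2.$$

## 4. Dynamics of the surplus under different calendars

We use reversed time $r=-t$, and a prime on a function of time means $d/dr$. By (1) and (2),

$$y'=y(s-y),\qquad U'=\rho\,(g(y)-U).\tag{5}$$

For periodic $s$, this system has just one periodic solution with $y>0$, since $1/y$ and $U$ solve stable linear equations. Averaging $(\log y)'$ and $U'$ gives

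$$\langle y\rangle=\langle s\rangle,\qquad\langle U\rangle=\langle g(y)\rangle.\tag{6}$$

In particular, $y=\bar s+O(T)$ under $\delta^T$, so $M(\delta^T)\to g(\bar s)$ as $T\to0$.

In this section, $s$ takes the values $s_1,s_2$ with finitely many switches, in any proportion. Thus $y$ is piecewise strictly monotone. An *arc* is a piece of a solution that begins and ends at $y=\bar s$ and on which $y-\bar s$ does not change sign.

**Lemma 2.** *Let $g$ be convex on $[s_1,s_2]$, and let $(y,U)$ be an arc with $U\ge g(\bar s)$. There is an arc $y^*$ on the same side of $\bar s$, with exactly one switch and the same area $\int|y-\bar s|\,dr$, that has the following property. If a solution $U^*$ along $y^*$ starts no lower than $U$, then it ends no lower than $U$, and $\min U^*\ge\min U$.*

*Proof.* Put $w=|y-\bar s|$. Depending on the regime, $w'=\sigma_+(w)$ or $w'=-\sigma_-(w)$, with $\sigma_\pm>0$. Let $x=\int w\,dr$ be the area accumulated so far, and let $\bar x$ be its final value. Since $x$ increases strictly, it can replace time.

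Put $I_\pm(w)=\int_0^wu\,du/\sigma_\pm(u)$. Integrating $w'\le\sigma_+(w)$ from the start and $-w'\le\sigma_-(w)$ from the end gives

$$I_+(w(x))\le x,\qquad I_-(w(x))\le\bar x-x .$$

The speed $\sigma_+$ vanishes linearly at the upper end of the range of $w$, so $I_+$ is unbounded. Hence there is a one-switch arc $w^*$ of area $\bar x$. Along it, one of the two inequalities is an equality at every $x$. Therefore $w^*(x)\ge w(x)$.

Let $X=U-g(\bar s)\ge0$, $X^*=U^*-g(\bar s)$ and $\phi(w)=g(y)-g(\bar s)$. Then

$$\frac{dX}{dx}=\rho\Big(\frac{\phi(w)}w-\frac Xw\Big).$$

By convexity, $\phi(w)/w$ is non-decreasing. Together with $X\ge0$, this gives

$$\frac d{dx}(X^*-X)\ge-\frac\rho{w^*}(X^*-X).$$

The integral $\int dx/w^*$ is finite, being the duration of the new arc. Gronwall's inequality yields $X^*(x)\ge X(x)$ for all $x$. ∎

The next proof cuts planar orbits at self-intersections. This idea comes from Poincaré–Bendixson theory and is used in planar optimal control (Artstein and Bright, 2010).

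**Theorem 1.** *Let $g$ be convex and strictly decreasing on $[s_1,s_2]$. For every calendar with $M(\delta)\ge g(\bar s)$ there is $T>0$ with $M(\delta^T)\ge M(\delta)$. Consequently,*

$$V(\rho)=\sup_{T>0}M(\delta^T).$$

*Proof.* Put $m=M(\delta)$. A *cycle* is a periodic solution of (5), with $s_1<y<s_2$, taken over one period. Call it *good* if $U\ge m$ and $\langle y\rangle\ge\bar s$. The given calendar provides a good cycle.

We shall use the following observation. Suppose $y$ is periodic and a solution $\tilde U$ ends a period no lower than it starts. Then the periodic solution satisfies $U\ge\tilde U$. Indeed, $U-\tilde U=Ce^{-\rho r}$, and the assumption forces $C\ge0$.

A good cycle cannot have $y\le\bar s$ throughout. Nor can it have $y\ge\bar s$ throughout, since then $\langle U\rangle<g(\bar s)\le m$ by (6). It therefore consists of $k\ge1$ maximal *low* arcs ($y\le\bar s$) alternating with $k$ maximal *high* arcs ($y\ge\bar s$). Choose a good cycle with the least $k$.

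**Orientation.** On a high arc, $g(y)\le g(\bar s)\le U$, and the first inequality is strict except at finitely many times. So $U$ decreases strictly there.

Each low arc ends at a strictly higher value of $U$ than it starts. Otherwise we delete it. This increases $\int(y-\bar s)\,dr$, and along the remaining path $U$ ends no lower than it starts. The observation then gives a good cycle with fewer low arcs, which is impossible.

**Reduction to $k=1$.** Suppose $k\ge2$. If two low arcs meet in the $(y,U)$-plane, cut the cycle at a common point. This produces two cycles with $U\ge m$, each with fewer than $k$ high arcs. One of them has $\langle y\rangle\ge\bar s$, contrary to minimality. So the low arcs are pairwise disjoint. By the same argument, the high arcs are pairwise disjoint.

Let the $j$-th low arc lead from $U=l_j$ to $U=u_j$, and the next high arc from $u_j$ to $l_{j+1}$. Number the arcs periodically, with $l_1$ smallest. Then $l_1<l_2<u_1$.

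Two paths in a closed half-plane must meet if their endpoints interlace on its boundary. Assume $l_j<l_{j+1}<u_j$. Disjointness of the low arcs gives $l_{j+1}<u_{j+1}<u_j$. Disjointness of the high arcs then gives $l_{j+1}<l_{j+2}<u_{j+1}$. So the periodic sequence $l_j$ increases strictly, a contradiction. Hence $k=1$.

**Two seasons.** Replace both arcs as in Lemma 2. The integral of $y-\bar s$ is unchanged, so by the observation the result is a good cycle. Its low arc uses $s_1$ and then $s_2$, and its high arc uses $s_2$ and then $s_1$. It therefore has two seasons per period.

By (6), the share of the slow season is at most $\tau$. Extend this season to share $\tau$, keeping the period $T$ fixed. By (1) this does not increase $y$ at any date, so by (2) it does not decrease $U$. Thus $M(\delta^T)\ge m$.

The formula for $V$ follows because $\sup_TM(\delta^T)\ge g(\bar s)$. ∎

## 5. Stability of cooperation

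### 5.1. The critical discount rate

Under (4), Jensen's inequality and (6) give $\langle U\rangle>g(\bar s)$ for every calendar. So seasons always raise the surplus on average. The next theorem determines when they can raise it at every date.

**Theorem 2.** *Let the surplus be inverse-square, and put*

$$\rho_c=\frac{3\tau(1-\tau)}{2-\tau}\,(\delta_2-\delta_1).$$

1. *If $\rho<\rho_c$, then $M(\delta^T)>g(\bar s)$ for all sufficiently small $T$.*
2. *If $\rho\ge\rho_c$, then $M(\delta)<g(\bar s)$ for every calendar.*

Choose the unit of time so that $\bar s=1$, and put

$$x=1-y,\qquad P=\frac1{1-s_1},\qquad Q=\frac1{s_2-1}.$$

Then $-1/Q<x<1/P$ and $\rho_c=3/(P+2Q)$. By (5), the signed travel times between $0$ and $x$ in the slow and fast regimes are

$$t_1(x)=\int_0^x\frac{P\,du}{(1-u)(1-Pu)},\qquad t_2(x)=\int_0^x\frac{Q\,du}{(1-u)(1+Qu)}.$$

Let $\theta=t_1+t_2$ and $\mathcal C(x)=(1-x)(1-Px)(1+Qx)$, so that $\theta'=(P+Q)/\mathcal C$. Finally, put

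$$\Psi(x)=\int_0^x\frac{u\,du}{\mathcal C(u)},\qquad F(x)=\int_0^x\frac{e^{\rho t_1(u)}}{(1-u)^3}\,du .$$

The following inequality controls cycles of every amplitude.

**Lemma 3.** *Let $\rho=3/(P+2Q)\le1-1/P$. There is a constant $\lambda$ such that*

$$F(x)\le x\,e^{\rho\theta(x)-\lambda\Psi(x)}\qquad(-1/Q<x<1/P),$$

*with strict inequality for $x>0$.*

*Proof.* Within this proof, put $a=\rho P$, $b=\rho Q$, $c=a+b$ and $f=PQ$. The hypotheses give

$$a+2b=3,\qquad aQ=bP,\qquad P\ge1+a,\qquad c-1=\tfrac12(1+a)\le\tfrac12P .$$

Choose

$$\lambda=\tfrac23aP-bQ-\tfrac13c(c-1),$$

and let

$$\mathcal N=\mathcal C+x(c-\lambda x)=1+\nu_1x+\nu_2x^2+fx^3 .$$

The coefficients satisfy

$$\nu_1=c-1-P+Q<Q,\qquad\nu_2=P-Q-f-\lambda,\qquad c\nu_1+3\lambda=cP-3Q.\tag{7}$$

**Reduction to a polynomial.** Let $E=xe^{\rho\theta-\lambda\Psi}$ and $\Omega=E'/F'$. Then $\Omega(0)=1$ and $\Omega=W\mathcal N$, where

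$$W=(1-x)^3e^{\rho t_2-\lambda\Psi}/\mathcal C>0.$$

Put $\mu=c\nu_1-2\nu_2$. By (7),

$$\mathcal C\,W'/W=-3(1-Px)(1+Qx)+b(1-Px)-\lambda x-\mathcal C'=\mu x-\nu_1.\tag{8}$$

Therefore

$$\mathcal C\,\Omega'/W=\mathcal C\mathcal N'+(\mu x-\nu_1)\mathcal N=x^2(3f\mathcal C+\mathcal H),\tag{9}$$

where

$$\mathcal H(x)=\frac{c\nu_1\mathcal C+(c-\lambda x)(\mu x-\nu_1)}x=\mathcal H_0+\nu_2(c\nu_1+2\lambda)x+c\nu_1fx^2 .$$

The constant term is $\mathcal H_0=\nu_1(c\nu_1+\lambda)-2c\nu_2$. Substituting $P=a/\rho$, $Q=b/\rho$ and $a=3-2b$ verifies that

$$\mathcal H_0=P^2-\tfrac23c(c-1)+3Q(P-1)+\tfrac43bQ .$$

This is positive, because $\frac23c(c-1)=\frac16(3+a)(1+a)<P^2$.

For any $x_*\neq0$ and $0<\sigma<1$,

$$\mathcal H(\sigma x_*)=(1-\sigma)\mathcal H_0+\sigma\big[\mathcal H(x_*)-(1-\sigma)c\nu_1fx_*^2\big].$$

Since $\nu_1<Q$, it follows that $\mathcal H>0$ between $0$ and $x_*$ whenever

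$$\mathcal H(x_*)\ge cQf\,x_*^2.\tag{10}$$

**Positive $x$.** Evaluating (8) at the root $1/P$ of $\mathcal C$ gives

$$\mathcal H(1/P)=(cP-\lambda)\big[(P-1)(P+Q)-\lambda\big]/P .$$

We have $\lambda\le\frac23aP-bQ$, $bP=aQ$ and $P-1\ge a$. Hence both factors in the numerator are at least $cQ$. As $c>1$, (10) holds at $x_*=1/P$.

**Negative $x$, with $Q\ge1$.** Put

$$\omega=cQ+\lambda=\big(b+\tfrac23a\big)P-\tfrac13c(c-1).$$

For every $Q$, the bound $c-1\le P/2$ gives

$$2P\ge\omega\ge\big(\tfrac32-\tfrac b6\big)P\ge\max\big\{\tfrac c2,\tfrac54\big\}P.\tag{11}$$

Evaluating (8) at $-1/Q$ gives

$$\mathcal H(-1/Q)=\omega\big[(Q+1)(P+Q)-\omega\big]/Q .$$

If $Q\ge1$, the bracket is at least $(Q-1)P+Q(Q+1)\ge2Q$. So $\mathcal H(-1/Q)\ge2\omega\ge cP$, which is (10).

**Negative $x$, with $Q<1$.** Now $P-1\ge a>3P/(P+2)$. This forces $P>5/2$, and then $a>1$ and $c>2$. By (7) and (11),

$$\begin{aligned}
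c\nu_1+3\lambda&=cP-3Q>0,\\
c\nu_1+2\lambda&=\big(1+\tfrac b3\big)P-(3-b)Q+\tfrac13c(c-1)>\tfrac52-3+\tfrac23>0,\\
\nu_2&=P-\omega+Q(c-1-P)<0 .
\end{aligned}$$

Hence the polynomial

$$3f\mathcal C+\mathcal H=3f\mathcal N+\mathcal H_0+\big[\nu_2(c\nu_1+2\lambda)-3cf\big]x+f(c\nu_1+3\lambda)x^2$$

is positive at every $x<0$ with $\mathcal N(x)\ge0$.

**Conclusion.** By (9), $\Omega'>0$ for $x>0$, so $\Omega>1$ there. For $x<0$, we have $\Omega'>0$ wherever $\Omega\ge0$. A value $\Omega(x)>1$ at some $x<0$ would therefore force $\Omega(0)>1$. So $\Omega\le1$ for $x<0$. Integrating $(E-F)'=F'(\Omega-1)$ from $0$ proves the lemma. ∎

*Proof of Theorem 2.* After an increasing affine change of $g$ and $U$, we may assume that $g(y)=G(x)=(1-x)^{-2}-1$. Then $g(\bar s)=0$.

Under $\delta^T$, the variable $x$ rises from $x_-$ to $x_+$ in the slow season and falls back in the fast season. Since $\langle x\rangle=0$, we have $x_-<0<x_+$ and

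$$\int_{x_-}^{x_+}x\,\theta'(x)\,dx=0,\qquad\text{that is,}\quad\Psi(x_-)=\Psi(x_+).\tag{12}$$

Let $r=0$ be the zero of $x$ in the fast season. The neighbouring zeros are $r_0=-\theta(x_+)$ and $r_1=-\theta(x_-)=r_0+T$. Put

$$\mathcal I=\int_{r_0}^{r_1}e^{\rho r}G(x(r))\,dr .$$

The derivative $(e^{\rho r}U)'=\rho e^{\rho r}G$ is positive on $(r_0,0)$ and negative on $(0,r_1)$. By periodicity,

$$U(r_0)=U(r_1)=\frac{\rho\,\mathcal I}{e^{\rho r_1}-e^{\rho r_0}}.$$

It follows that $M(\delta^T)$ has the sign of $\mathcal I$.

On the three monotone pieces of $x$ we have, in order, $r=t_1(x)-\theta(x_+)$, $r=-t_2(x)$ and $r=t_1(x)-\theta(x_-)$. Hence $\mathcal I=\Phi(x_+)-\Phi(x_-)$, where

$$\Phi(x)=\int_0^xGe^{-\rho t_2}t_2'\,du+e^{-\rho\theta(x)}\int_0^xGe^{\rho t_1}t_1'\,du .$$

Differentiation and integration by parts give

$$\Phi'=\theta'e^{-\rho\theta}\Big[Ge^{\rho t_1}-\rho\int_0^xGe^{\rho t_1}t_1'\,du\Big]=2\theta'e^{-\rho\theta}F .$$

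Therefore

$$\mathcal I=2\int_{x_-}^{x_+}\theta'e^{-\rho\theta}F\,dx.\tag{13}$$

**Case $\rho<\rho_c$.** Near $x=0$,

$$e^{-\rho\theta}F=x+\tfrac12\big[3-\rho(P+2Q)\big]x^2+O(x^3).$$

The linear term contributes nothing to (13), by (12). The quadratic coefficient is positive, and $x_\pm\to0$ as $T\to0$. So $\mathcal I>0$ for small $T$.

**Case $\rho\ge\rho_c$.** Keep the path $x(r)$ fixed, and replace $\rho$ by $\rho_c$ in the definition of $\mathcal I$. This cannot decrease $\mathcal I$, because $rG(x(r))\le0$ on $[r_0,r_1]$. Identity (13) holds for the new exponent as well. Lemma 3 applies, since $\rho_c\le\rho<s_1=1-1/P$. With (12) it gives

$$\mathcal I<2(P+Q)\int_{x_-}^{x_+}\Psi'e^{-\lambda\Psi}dx=0 .$$

Thus $M(\delta^T)<0$ for every $T$. By Theorem 1, no calendar has $M(\delta)\ge0$. ∎

The threshold does not involve the players' parameters. In games of Type II it decides whether seasons can create an agreement.

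**Corollary 1.** *Fix $\rho,\delta_1,\delta_2,\tau$. There is a game of Type II in which the averaged environment does not sustain cooperation but some calendar does, if and only if $\rho<\rho_c$.*

*Proof.* Necessity is part 2 of Theorem 2. For sufficiency, take any farsighted players with $b_1,b_2$ large enough for Type II. By part 1, choose $T$ with $M(\delta^T)-g(\bar s)>0$. This difference does not depend on $\kappa_0$. Choose $a_3b_3^2/2$ slightly above $\kappa_1/\bar s^{\,2}$, and then $\xi_3$ so large that $p_3\le\min(q_1,q_2)/s_2$. ∎

### 5.2. Patient players

We now allow any number of players and any pattern of shutdowns. Then $g$ need be neither convex nor monotone. Let $\hat g$ be its least concave majorant on $[\delta_1,\delta_2]$.

If $\hat g(\bar\delta)=g(\bar\delta)$, put $A=B=0$. Otherwise, let $(y_-,y_+)$ be the component of $\{\hat g>g\}$ containing $\bar\delta$, and write $\bar\delta=\vartheta y_-+(1-\vartheta)y_+$. Put

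$$A=\int_{y_-}^{y_+}(\hat g-g)(y)\,m(y)\,dy,\qquad m(y)=\frac1{y(y-\delta_1)}+\frac1{y(\delta_2-y)},$$

$$B=\vartheta(1-\vartheta)\,|g(y_+)-g(y_-)|.$$

The integrand is bounded, since $\hat g-g$ is Lipschitz on $[y_-,y_+]$ and vanishes at both ends.

**Theorem 3.** *For every game of Section 2, as $\rho\to0$ with all other parameters fixed,*

$$V(\rho)=\hat g(\bar\delta)-\sqrt{2AB\rho}+o(\sqrt\rho).$$

*If $y_-=\delta_1$, $y_+=\delta_2$ and $B>0$, the two-season calendar with $T=\sqrt{2A/(B\rho)}$ attains this expansion.*

A period $T$ loses $A/T$ in transitions and $\rho BT/2$ through the fluctuation of $U$. This is the trade-off of the lot-size formula (Harris, 1913). Bounding the transition cost by a total variation is an idea from the theory of phase transitions (Modica, 1987).

*Proof.* Dropping $\rho$ from (1) changes $h$ by at most $\rho/\delta_1^2$. It therefore changes $U$ by $O(\rho)$, uniformly over calendars. So we may take $s=\delta$ in (5).

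Put $\gamma=\hat g(\bar\delta)$. Let $\ell$ be a supporting line of $\hat g$ at $\bar\delta$, and let $D=\ell-g\ge0$.

**Upper bound.** For a calendar, put $Y=\gamma-U$ and $\varepsilon=\max Y=\gamma-M(\delta)$. By (6), $\langle Y\rangle=\langle D(y)\rangle\ge0$. Thus $\varepsilon\ge0$, which suffices if $B=0$.

Let $B>0$, and put $e_\pm=g(y_\pm)-\gamma$. Then $|1/e_+-1/e_-|=1/B$. Hence there is a monotone Lipschitz function $\psi$ with

$$\psi=\frac1{e_-}\ \text{ on }[\delta_1,y_-],\qquad|\psi'|=\frac{Dm}{AB}\ \text{ on }(y_-,y_+),\qquad\psi=\frac1{e_+}\ \text{ on }[y_+,\delta_2].$$

Let $N(u)$ be the number of upcrossings of the level $u$ by $y$ per unit time. It equals the number of downcrossings. By (5), the time distribution of $y$ has density $Nm$. Writing $(\cdot)_+$ for the positive part, we obtain

$$\big\langle\big((\psi\circ y)'\big)_+\big\rangle=\int|\psi'|N\,du\le\frac{\langle D(y)\rangle}{AB}.\tag{14}$$

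Put $\chi=\psi\,(g-\gamma)$. At a zero of $D$ with $y\ge y_+$, we have $\chi=(y-\bar\delta)/(y_+-\bar\delta)\ge1$. Likewise $\chi\ge1$ at zeros with $y\le y_-$, and $D$ has no other zeros. By compactness, for each $\eta>0$ there is $C_\eta\ge0$ with $\chi\ge1-\eta-C_\eta D$.

We have $Y'=-\rho(g(y)-\gamma+Y)$. The derivative of $\frac12\psi(y)Y_+^2$ has mean zero, so (14) gives

$$\rho\,\big\langle Y_+(\chi(y)+\psi(y)Y)\big\rangle=\tfrac12\big\langle Y_+^2(\psi\circ y)'\big\rangle\le\frac{\varepsilon^2\langle D(y)\rangle}{2AB}.$$

Since $y$ passes through $\bar\delta$, we have $0<\langle D(y)\rangle\le\langle Y_+\rangle$. Using $Y_+\le\varepsilon$ and dividing by $\langle Y_+\rangle$ yields

$$\varepsilon^2\ge2AB\rho\,\big[1-\eta-(C_\eta+\|\psi\|_\infty)\varepsilon\big].$$

The constants do not depend on the calendar, and $\eta$ is arbitrary. Hence $\varepsilon\ge\sqrt{2AB\rho}-o(\sqrt\rho)$ uniformly.

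**Lower bound.** If $\gamma=g(\bar\delta)$, use $\delta^T$ with $T\to0$.

Otherwise we may use any periodic, piecewise constant rate with values in $[\delta_1,\delta_2]$ and mean $\bar\delta$. Indeed, fast switching between $\delta_1$ and $\delta_2$ approximates its primitive uniformly and preserves its mean. By (1) and (2), the margins converge.

Take $T=k\rho^{-1/2}$ with $k>0$ fixed. Hold $y$ at $y_-+\rho$, raise it with the rate $\delta_2$, hold it at $y_+-\rho$, and lower it with the rate $\delta_1$. The transitions last $O(\log(1/\rho))$. Choose the holding times so that the period is $T$ and $\langle y\rangle=\bar\delta$. By (6), the mean rate is then $\bar\delta$. The holding times are $\vartheta T$ and $(1-\vartheta)T$, up to $O(\log(1/\rho))$.

The transitions contribute at most $A$ to $\int D(y)\,dr$. Hence

$$\gamma\ge\langle U\rangle\ge\gamma-A/T-O(\rho).$$

Since $U'=O(\rho)$, we get $U=\gamma+O(\sqrt\rho)$. So $U'=\rho e_\pm+O(\rho^{3/2})$ on the two holding intervals. Up to an error $O(\rho\log(1/\rho))$, the function $U$ is thus a triangular wave of height $\rho BT$. Its minimum lies half this height below its mean, so

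$$\min U\ge\gamma-\frac AT-\frac{\rho BT}2-O\big(\rho\log(1/\rho)\big).$$

Take $k=\sqrt{2A/B}$ if $B>0$, and $k$ arbitrarily large if $B=0$.

Finally, let $y_-=\delta_1$ and $y_+=\delta_2$. Under $\delta^T$, each level is crossed at most once in each direction per period, so $\langle D(y)\rangle\le A/T$. Also, $y$ is within $\rho$ of the current rate except for a time $O(\log(1/\rho))$ after each switch. The same estimate therefore applies to $\delta^T$. ∎

Thus, for sufficiently patient players, some calendar sustains cooperation if $\hat g(\bar\delta)>0$, and none does if $\hat g(\bar\delta)<0$.

If $g=\kappa_1y^{-2}-\kappa_0$ on $[\delta_1,\delta_2]$ with $\kappa_1>0$, direct integration gives

$$A=\frac{3\kappa_1(\delta_2-\delta_1)^2(\delta_1+\delta_2)}{2\delta_1^3\delta_2^3},\qquad B=\kappa_1\tau(1-\tau)\big(\delta_1^{-2}-\delta_2^{-2}\big).$$

The asymptotically optimal period is then independent of the players' parameters:

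$$T=\sqrt{\frac{3\,(1/\delta_1-1/\delta_2)}{\tau(1-\tau)\,\rho}}\,.$$

### 5.3. Time-consistency of a seasonal agreement

An imputation distribution procedure (IDP) for $\zeta\in Z(t_0)$ is a payment flow $w$ with $\zeta=\int_{t_0}^\infty e^{-\rho(u-t_0)}w\,du$. Put

$$Z_w(t)=\int_{t_0}^te^{-\rho(u-t_0)}w\,du+e^{-\rho(t-t_0)}Z(t).$$

The principle is *time-consistent* from the signing date $t_0$ if it is never empty and each $\zeta\in Z(t_0)$ has an IDP with $\zeta\in Z_w(t)$ for all $t\ge t_0$. It is *strongly time-consistent* if the same holds with the requirement $Z_w(t)\subset Z(t_0)$ instead. Both notions are due to Petrosyan; see (Wu et al., 2025).

**Proposition 1.** *Let a calendar sustain cooperation. Then $Z$ is time-consistent from every date and strongly time-consistent from some date. It is strongly time-consistent from every date if and only if $g(y(t))\ge0$ for all $t$. This fails whenever the averaged environment does not sustain cooperation.*

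*Proof.* We have $Z(t)=d(t)+SC(t)\Delta$, where $\Delta$ is the unit simplex. For $\alpha\in\Delta$, put $\zeta(t)=d(t)+SC(t)\alpha$. The IDP $w=\rho\zeta-\dot\zeta$ of (Petrosjan and Zaccour, 2003) satisfies

$$\int_{t_0}^te^{-\rho(u-t_0)}w\,du=\zeta(t_0)-e^{-\rho(t-t_0)}\zeta(t).$$

This proves time-consistency.

Put $S=e^{-\rho(t-t_0)}SC(t)$. A translate of $S\Delta$ can lie in $Z(t_0)$ only if $S\le SC(t_0)$. Conversely, if this inequality holds, the IDP above gives

$$Z_w(t)=d(t_0)+(SC(t_0)-S)\alpha+S\Delta\subset Z(t_0).$$

So strong time-consistency from $t_0$ means that $t_0$ maximizes $e^{-\rho t}SC(t)$ on $[t_0,\infty)$.

This function is continuous, non-negative and tends to zero, so such a date exists. Every date qualifies exactly when its derivative $-e^{-\rho t}g(y(t))$ is never positive. Finally, $y$ takes the value $\bar s$, by (6). ∎

**Remark 1.** In games of Type I, $g>0$ on $[s_1,s_2]$. So $Z$ is always non-empty and strongly time-consistent, and seasons affect only the size of the margin. This differs from two statements in (Wu et al., 2025). The condition in their Proposition 1 is derived from $\int_\epsilon^\infty e^{-\rho t}f\,dt=e^{-\rho\epsilon}\int_0^\infty e^{-\rho t}f\,dt$ for periodic $f$, which in general needs $\epsilon$ to be a period. Their argument against strong time-consistency does not restart the deviation trajectory in each subgame.

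## 6. Numerical illustration

The example in (Wu et al., 2025) is of Type I, with $\delta_1=0.45$, $\delta_2=0.9$, $\tau=1/2$ and $\rho=0.3$. Here $\rho_c=0.225$. By Theorem 2, every calendar has a smaller margin than the averaged environment.

With shutdowns, seasons can reverse the outcome in either direction, as in Parrondo's paradox (Harmer and Abbott, 1999). Take $\xi_i=b_i=1$, $(a_1,a_2,a_3)=(1,1,1/50)$, $q_1=q_2=1$, $q_3=0$, $\rho=1/4$ and $\tau=1/2$. Formula (3) gives

| Range of $y=1/h$ | $g$ |
|---|---|
| $y\le1$ | $-0.01$ |
| $1\le y\le2$ | $(1-h)(3h-1)-0.01$ |
| $2\le y\le50$ | $h^2-0.01$ |
| $50\le y\le100$ | $h^2-(10h-0.1)^2$ |
| $y\ge100$ | $h^2$ |

In particular, $g\ge-0.01$. In forward time, $h$ decreases during the slow season at speed $1-s_1h<1$. By periodicity, $SC(t)$ has the sign of $\int_0^Te^{-\rho u}g(y(t+u))\,du$.

**Seasons create cooperation.** Let $s_1=1/2$, $s_2=20$ and $T=2$. Then $g$ is negative at $s_1$, $s_2$ and $\bar s=10.25$. So cooperation fails in each regime alone and in their average.

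By (1), $h>1/2$ at the start of the slow season, and $h\le1/20+2e^{-20}<1/10$ at its end. The integral of $g+0.01$ over a period is therefore at least $\int_{0.1}^{0.5}h^2dh>0.04$. Since $0.04e^{-1/2}-0.02>0$, the set $Z(t)$ is non-empty at every date.

**Seasons destroy cooperation.** Let $s_1=2$, $s_2=200$ and $T=0.1$. Then $g$ is positive at $s_1$, $s_2$ and $\bar s=101$.

At the end of the slow season, $h\le1/200+e^{-10}/2<0.01$. Hence $h<0.06$ at all times, and $g\le4\cdot10^{-4}$ along the cycle. At the start of the slow season, $h\ge(1-e^{-0.1})/2>0.04$. So $h$ spends a time of at least $0.02$ per period in $[0.02,0.04]$, where $g\le-0.0084$. Since $4\cdot10^{-5}-1.68\cdot10^{-4}e^{-1/40}<0$, the set $Z(t)$ is empty at every date.

## 7. Conclusion

We compared all periodic arrangements of two self-purification regimes by the surplus of cooperation at the worst date. For a convex, strictly decreasing instantaneous surplus, two seasons per period suffice. For an inverse-square surplus, seasons can improve on the averaged environment exactly when $\rho<\rho_c$. For arbitrary games in the model, the best margin was found up to $o(\sqrt\rho)$ as $\rho\to0$. The best calendar for a non-convex surplus at a fixed discount rate remains open.
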